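# How Many Needles Does the Nonsmooth Discrete Maximum Principle Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A process in a discrete-time control problem is called $k$-optimal if it cannot be improved locally by changing the control at $k$ or fewer instants. We determine how much of the maximum principle follows from this property. The cost and constraints are Lipschitz, the dynamics are continuous in the state and differentiable along the process, and the velocity sets are convex near the trajectory.

For terminal data in $\mathbb R^n$, $n$-optimality gives the exact principle with the Michel-Penot subdifferential, and $(n-1)$-optimality does not. For data depending on the whole trajectory, no $k$ works for all horizons, but the maximum condition holds with an error of order $\min\{k^{-1/2},\sqrt n/k\}$. This order is sharp for all $k$ and $n$. For multipliers normalized in $\ell^1$, the constant depends only on the Lipschitz constant and on a bound for the transition matrices, and not on the horizon or the number of constraints. For the limiting subdifferential, the exact result holds under stronger regularity of the dynamics, and the approximate one in the absence of equality constraints.

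**Keywords.** Discrete maximum principle, needle variations, subdifferential, sparse approximation.

## I. INTRODUCTION AND PRELIMINARIES

Our subject is the problem

$$
\begin{cases}
\text{Minimize } \varphi_0(x)\\
x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t\in T,\\
x(a)=x_0,\\
\varphi_j(x)\le 0,\quad j=1,\dots,r_1,\\
\varphi_j(x)=0,\quad j=r_1+1,\dots,r_1+r_2.
\end{cases}\tag{1}
$$

Here $T=\{a,\dots,b-1\}$, $x(t)\in\mathbb R^n$, and $x=(x(a+1),\dots,x(b))$. Trajectories carry the norm $\|x\|=\max_t|x(t)|$, where $|\cdot|$ is Euclidean. The dual norm is $\|z\|_*=\sum_t|z_t|$. The data are *terminal* if all $\varphi_j$ depend only on $x(b)$.

Shvartsman [12] stated a maximum principle for (1) with the Michel-Penot and limiting subdifferentials. His outline of the proof changes the control at a single instant and applies a multiplier rule. The resulting multipliers and subgradients may depend on that instant, whereas the principle asks for one adjoint function serving all instants. The classical remedy uses arbitrarily large packets of needle variations, followed by a compactness argument (see, e.g., [3]). We ask how large the packets have to be. Equivalently, if a process violates the maximum principle, at how many instants must its control be changed to improve it?

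The closest results known to us concern coordinate descent. A coordinatewise minimum of a nonsmooth function need not be stationary, although it is when the nonsmooth part is convex and separable [14]. For such objectives under $m$ linear equations, blocks of $m+1$ coordinates suffice [15]. Those results do not cover nonseparable nonsmooth costs or nonsmooth equality constraints. The approximate maximum principle of [9] addresses a different error, caused by nonconvex velocity sets.

For a locally Lipschitz function $\varphi$, the *Michel-Penot subdifferential* $\partial^M\varphi(\bar x)$ is the nonempty compact convex set with support function

$$
h\mapsto\sup_e\limsup_{\tau\downarrow0}\frac{\varphi(\bar x+\tau(h+e))-\varphi(\bar x+\tau e)}{\tau}.
$$

It satisfies $\partial^M(\lambda\varphi)=\lambda\partial^M\varphi$ for all real $\lambda$. Taking $e=0$ gives

$$
\limsup_{\tau\downarrow0,\ h'\to h}\frac{\varphi(\bar x+\tau h')-\varphi(\bar x)}{\tau}\le\max_{z\in\partial^M\varphi(\bar x)}\langle z,h\rangle .\tag{2}
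$$

The *limiting subdifferential* $\partial^L\varphi(\bar x)$ consists of the limits of Fréchet subgradients at points tending to $\bar x$ [8], [11]. Both sets lie in Clarke's generalized gradient.

Fix a feasible process $(\bar x,\bar u)$. We assume throughout:

- **(A1)** For $t\in T$, the map $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$, and $f(t,\cdot,u)$ is continuous near $\bar x(t)$ for each $u\in U(t)$.
- **(A2)** For $t\in T$, the set $f(t,\xi,U(t))$ is convex for all $\xi$ near $\bar x(t)$.
- **(A3)** Each $\varphi_j$ is Lipschitz near $\bar x$, with constant $L$ in the norm $\|\cdot\|$.

The process is **$k$-optimal** if $\varphi_0(x)\ge\varphi_0(\bar x)$ for every feasible $(x,u)$ such that $x$ is sufficiently close to $\bar x$ and $u(t)\ne\bar u(t)$ for at most $k$ instants.

Put $A_t=f_x(t,\bar x(t),\bar u(t))$ and $H(t,p,\xi,u)=\langle p,f(t,\xi,u)\rangle$. For $a+1\le s\le t\le b$ put

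$$
\Phi(s,t)=A_{t-1}\cdots A_s,\qquad \Phi(t,t)=\mathrm{Id},\qquad M=\max_{s\le t}\|\Phi(s,t)\|.
$$

Let $J_1$ consist of $0$ and the indices of the active inequalities, let $J_2$ index the equalities, and let $J=J_1\cup J_2$. Set

$$
\Lambda=\Big\{\lambda\in\mathbb R^J:\ \sum_j|\lambda_j|=1,\ \ \lambda_j\ge0\text{ for }j\in J_1\Big\},\qquad
Z=\bigcup_{\lambda\in\Lambda}\ \sum_{j\in J}\partial(\lambda_j\varphi_j)(\bar x).
$$

We write $Z^M$ or $Z^L$ to specify the subdifferential. Both sets are nonempty and compact, and their elements satisfy $\|z\|_*\le L$.

The **$\varepsilon$-maximum principle** holds if there is $z\in Z$ such that the solution of the adjoint equation

$$
p(b)=-z_b,\qquad p(t)=A_t^{\top}p(t+1)-z_t,\quad a<t<b,\tag{3}
$$

satisfies, for all $t\in T$ and $u\in U(t)$,

$$
H(t,p(t+1),\bar x(t),u)-H(t,p(t+1),\bar x(t),\bar u(t))\le\varepsilon\,|f(t,\bar x(t),u)-\bar x(t+1)|.\tag{4}
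$$

The case $\varepsilon=0$ is the maximum principle. Our first theorem gives numbers of needles that suffice for it.

**Theorem 1.** *Assume (A1)–(A3), and let $(\bar x,\bar u)$ be $k$-optimal.*

*(i) If $k\ge d:=\dim\operatorname{span}Z^M$, the maximum principle holds with $\partial^M$.*

*(ii) Suppose also that each $f(t,\cdot,\bar u(t))$ is strictly differentiable at $\bar x(t)$, and that each $f(t,\cdot,u)$, $u\in U(t)$, is Lipschitz near $\bar x(t)$. If the cone $\mathbb R_+Z^L$ has zero $(k+1)$-dimensional Hausdorff measure, the maximum principle holds with $\partial^L$.*

*In particular, for terminal data $k=n$ suffices in both cases, whatever the horizon and the number of constraints.*

For general data, $d$ can grow with the horizon. Our main result says what a fixed number of needles gives in that situation. Define

$$
\rho(s)=\min\{s^{-1/2},\ \sqrt n/s\},\qquad s>0.
$$

**Theorem 2.** *Assume (A1)–(A3), and let $(\bar x,\bar u)$ be $k$-optimal, $k\ge1$. Then the $\varepsilon$-maximum principle holds with $\partial^M$ and*

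$$
\varepsilon=C\,L\,M^2\rho(k),
$$

*where $C$ is an absolute constant; $C=15000$ will do. If $r_2=0$, the same is true with $\partial^L$.*

The number $d$ and the order $\rho(k)$ are best possible, already for convex data, where the subdifferentials coincide.

**Theorem 3.** *(i) Let terminal data be given, with $\varphi_j$ convex for $j\le r_1$ and affine for $j>r_1$. Let $\xi\in\mathbb R^n$ satisfy the constraints, compute $Z$ and $d$ at $\xi$, and suppose $0\notin Z$. Then some linear system with $U(t)=[0,1]$ has a $(d-1)$-optimal process that ends at $\xi$ and violates the maximum principle.*

*(ii) For all $n,k\ge1$ there is a problem (1) with linear dynamics, $U(t)=[0,1]$, convex cost, $r_1=r_2=0$ and $L=M=1$, in which a $k$-optimal process violates the $\varepsilon$-maximum principle for $\varepsilon=\rho(k)/100$.*

**Remark 1.** If $0\in Z$, the principle holds trivially with $p=0$. The cost $\varphi_0=-\min_i x_i(b)$ has $d=n$ at the origin, so $n-1$ needles do not suffice for terminal data. If all $\varphi_j$ are differentiable at $\bar x$, then $d\le1+r_1+r_2$.

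Theorem 1(ii) measures a nonconvex cone rather than its span. For example, if $r_1=r_2=0$ and the cost is a minimum of finitely many $C^1$ functions, this cone is a finite union of rays. One needle then suffices, however large $d$ is.

**Remark 2.** Consider an Euler scheme $f=\xi+hg(t,\xi,u)$ on a fixed time interval, with $g_\xi$ bounded. Then $M$ is bounded independently of $h$, and both sides of (4) contain the factor $h$. Thus, for fixed $L$, Theorem 2 is uniform in the mesh, even with inequality state constraints at every grid point.

The proof uses $k$-optimality only when $k\ge24(r_2+1)$. For smaller $k$, the stated estimate turns out to hold at every feasible process.

**Remark 3.** In [12], convexity is assumed only at $\xi=\bar x(t)$. This is not enough even for a globally optimal process. Take $n=2$, $T=\{0,1\}$ and $x(1)=(u(0),0)$, with $U(0)=[0,1]$. Let $U(1)=[0,1]\cup\{2\}$ and

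$$
f(1,\xi,u)=(0,u)\ \text{ for } u\in[0,1],\qquad f(1,\xi,2)=\xi,
$$

extended continuously to other $u$. The cost $-\min\{x_1(2),x_2(2)\}$ vanishes on all processes, so $\bar u=(0,2)$ is optimal. The velocity sets along its trajectory $\bar x=0$ are convex. But (3) gives $p(1)=p(2)=(s,1-s)$, while (4) with $\varepsilon=0$ requires both $s\le0$ and $1-s\le0$.

We use the following standard facts about $\partial^L$ in finite dimensions [8], [11].

**Lagrange Multiplier Rule.** Suppose $\bar y$ locally minimizes $g_0$ on a closed convex set $\Omega$ under finitely many constraints $g_j\le0$ or $g_j=0$, all functions being locally Lipschitz. Then

$$
0\in\sum_j\partial^L(\lambda_jg_j)(\bar y)+N(\bar y,\Omega)
$$

for some $\lambda\ne0$ whose components for the cost and the inequalities are nonnegative. Here $N(\bar y,\Omega)$ is the normal cone.

**Chain Rule.** If $G$ is strictly differentiable at $\bar y$ and $g$ is locally Lipschitz, then $\partial^L(g\circ G)(\bar y)\subset\nabla G(\bar y)^{\top}\partial^Lg(G(\bar y))$.

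The plan is to replace a large improving packet by a small one with the same, or almost the same, effect. Equality constraints are restored by a fixed point argument, an idea that goes back to Halkin [4]; see [5] for the Michel-Penot multiplier rule. The replacement must therefore be continuous on an $r_2$-dimensional family of packets.

For a single packet and a Hilbert norm, the rate $k^{-1/2}$ is Maurey's lemma [10]. Patching such approximations together would multiply the number of needles by $r_2+1$. Lemma 4 below avoids this loss, works in the maximum norm, and gives the faster rate for $k>n$.

Sections II, III and IV prove the three theorems in order.

## II. PROOF OF THEOREM 1

A *needle* is a pair $(\theta,u)$ with $\theta\in T$, $u\in U(\theta)$ and $\delta:=f(\theta,\bar x(\theta),u)-\bar x(\theta+1)\ne0$. Its *response* is

$$
V(t)=0\quad(t\le\theta),\qquad V(t)=\Phi(\theta+1,t)\,\delta/|\delta|\quad(t>\theta).
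$$

The solution of (3) is

$$
p(t)=-\sum_{s\ge t}\Phi(t,s)^{\top}z_s,\tag{5}
$$

so $\langle z,V\rangle=-\langle p(\theta+1),\delta\rangle/|\delta|$. Hence (4) says exactly that $\langle z,V\rangle\ge-\varepsilon$ for every response $V$.

If the $\varepsilon$-maximum principle fails, compactness of $Z$ gives needles $(\theta_i,u_i)$, $i=1,\dots,N$, with increments $\delta_i$ and responses $V_i$, such that

$$
\min_i\langle z,V_i\rangle<-\varepsilon\qquad\text{for all }z\in Z.\tag{6}
$$

Number them so that $\theta_1\le\dots\le\theta_N$. Write $S\alpha=\sum_i\alpha_iV_i$, and let $\Delta=\{\alpha\in\mathbb R^N_+:\sum_i\alpha_i=1\}$. A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates.

**Lemma 1.** *There is a continuous map $\alpha\mapsto x^\alpha$, defined near $0\in\mathbb R^N$, with*

$$
x^\alpha=\bar x+S\alpha+o(|\alpha|).
$$

*If $\alpha\ge0$ is small and $k$-sparse, then $x^\alpha$ is a trajectory whose control differs from $\bar u$ at no more than $k$ instants. Under the regularity assumptions of Theorem 1(ii), the map is strictly differentiable at $0$.*

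*Proof.* Set $x^\alpha(a)=x_0$ and $x^\alpha(t+1)=G_t(x^\alpha(t),\alpha)$, where

$$
G_t(\xi,\alpha)=f(t,\xi,\bar u(t))+\sum_{i:\theta_i=t}\frac{\alpha_i}{|\delta_i|}\big(f(t,\xi,u_i)-f(t,\xi,\bar u(t))\big).
$$

By (A1), $G_t$ is continuous near $(\bar x(t),0)$ and differentiable at that point, with derivative

$$
(h,\alpha)\mapsto A_th+\sum_{i:\theta_i=t}\alpha_i\delta_i/|\delta_i|.
$$

The expansion follows by composition.

For small $\alpha\ge0$, the point $G_t(\xi,\alpha)$ is a convex combination of points of $f(t,\xi,U(t))$. By (A2) it is produced by an admissible control, which we take to be $\bar u(t)$ when all $\alpha_i$ with $\theta_i=t$ vanish.

Finally, $\alpha_ig(\xi)$ is strictly differentiable at $(\bar x(t),0)$ whenever $g$ is Lipschitz near $\bar x(t)$. This gives the last assertion. ∎

**Lemma 2.** *Suppose (6) holds with $Z=Z^M$. Suppose that for every compact semialgebraic $Y\subset\Delta$ with $\dim Y\le r_2$ there is a continuous map $\sigma:Y\to\mathbb R^N_+$ with $k$-sparse values such that*

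$$
|\langle z,S(\sigma(\alpha)-\alpha)\rangle|\le\varepsilon\qquad(z\in Z^M,\ \alpha\in Y).\tag{7}
$$

*Then $(\bar x,\bar u)$ is not $k$-optimal.*

*Proof.* Write $D_j=\partial^M\varphi_j(\bar x)$. For each $s\in\{-1,1\}^{J_2}$, the compact convex set

$$
Z_s=\operatorname{co}\Big(\bigcup_{j\in J_1}D_j\ \cup\bigcup_{j\in J_2}s_jD_j\Big)
$$

lies in $Z^M$. By (6) and the minimax theorem, some $\alpha^s\in\Delta$ satisfies $\langle z,S\alpha^s\rangle<-\varepsilon$ for all $z\in Z_s$.

On the cube $[-1,1]^{J_2}$, which is a point if $r_2=0$, define

$$
\alpha(\omega)=\sum_s\Big(\prod_{j\in J_2}\frac{1+s_j\omega_j}{2}\Big)\alpha^s .
$$

The image $Y$ of this polynomial map is a compact semialgebraic subset of $\Delta$ of dimension at most $r_2$. Put $\beta(\omega)=\sigma(\alpha(\omega))$. On a face $\omega_j=\pm1$, only the terms with $s_j=\omega_j$ contribute to $\alpha(\omega)$. Thus (7) gives

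$$
\begin{aligned}
\max_{z\in D_j}\langle z,S\beta(\omega)\rangle&<0&&(j\in J_1),\\
\max_{z\in \omega_jD_j}\langle z,S\beta(\omega)\rangle&<0&&(j\in J_2,\ \omega_j=\pm1).
\end{aligned}\tag{8}
$$

For all small $\tau>0$ and all $\omega$, it follows that

$$
\begin{aligned}
\varphi_j(x^{\tau\beta(\omega)})&<\varphi_j(\bar x)&&(j\in J_1),\\
\omega_j\varphi_j(x^{\tau\beta(\omega)})&<0&&(j\in J_2,\ \omega_j=\pm1).
\end{aligned}\tag{9}
$$

Indeed, otherwise one of these inequalities would fail along sequences $\tau_l\downarrow0$, $\omega^l\to\omega$. Since $(x^{\tau_l\beta(\omega^l)}-\bar x)/\tau_l\to S\beta(\omega)$, this would contradict (2) and (8).

By (9) and the Poincaré–Miranda theorem, for each small $\tau$ there is $\omega$ such that $x^{\tau\beta(\omega)}$ satisfies all the equalities. It also satisfies the active inequalities by (9), and the inactive ones by continuity. Its cost is below $\varphi_0(\bar x)$, and by Lemma 1 its control is changed at no more than $k$ instants. These trajectories tend to $\bar x$ as $\tau\downarrow0$. ∎

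**Proof of (i).** Suppose the principle fails, and take (6) with $\varepsilon=0$. Let $z^1,\dots,z^d$ be a basis of $\operatorname{span}Z^M$, and let $B$ be the $d\times N$ matrix with entries $\langle z^l,V_i\rangle$. By Lemma 2, it is enough to find a continuous map $\sigma:\Delta\to\mathbb R^N_+$ with $d$-sparse values and $B\sigma(\alpha)=B\alpha$. This continuous form of Carathéodory's theorem comes from the lifting construction of Walkup and Wets [16]. We include the argument.

For an index set $P$, let $B_P$ consist of the columns of $B$ indexed by $P$. Choose $c\in(0,\infty)^N$ such that $c_P\notin\operatorname{range}B_P^{\top}$ whenever these columns are dependent. This excludes only finitely many proper subspaces. Consider the linear program

$$
\text{minimize }\langle c,\beta\rangle\quad\text{subject to }B\beta=B\alpha,\ \ \beta\ge0.
$$

It has a solution. A feasible $\beta$ is a solution exactly when, for some $w$, the vector $c-B^{\top}w$ is nonnegative and vanishes on the support of $\beta$.

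The columns in the support of any solution are therefore independent. Applying this to the midpoint of two solutions shows that the solution is unique. It is $d$-sparse, and we call it $\sigma(\alpha)$.

The map $\sigma$ is bounded. If $\alpha^l\to\alpha$ and $\sigma(\alpha^l)\to\beta$, then the support of $\beta$ lies in that of $\sigma(\alpha^l)$ for large $l$. The vector $w$ belonging to $\sigma(\alpha^l)$ then shows that $\beta=\sigma(\alpha)$. Hence $\sigma$ is continuous. ∎

**Proof of (ii).** Suppose the principle fails, and take (6) with $Z=Z^L$ and $\varepsilon=0$. The functions

$$
\psi_j(\alpha)=\varphi_j(x^\alpha)-\varphi_j(\bar x),\qquad j\in J,
$$

are Lipschitz near $0$. Call a small $\alpha\ge0$ feasible if $x^\alpha$ satisfies the constraints of (1).

The origin does not locally minimize $\psi_0$ among feasible $\alpha$. Otherwise the Multiplier Rule and the Chain Rule would give $z\in Z^L$ with $S^{\top}z\ge0$, contrary to (6). So there are feasible $\alpha^l\to0$ with $\psi_0(\alpha^l)<0$.

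For each set $P$ of $k+1$ indices, the set $\{-(S^{\top}z)_P:z\in\mathbb R_+Z^L\}$ has Lebesgue measure zero in $\mathbb R^P$. Choose $c\in(0,\infty)^N$ such that $c_P$ lies outside this set for every such $P$.

Let $\beta^l$ minimize $\langle c,\beta\rangle$ among feasible $\beta$ with $\psi_0(\beta)\le\psi_0(\alpha^l)$. It suffices to minimize over $\langle c,\beta\rangle\le\langle c,\alpha^l\rangle$. Thus $\beta^l$ exists for large $l$, and $\beta^l\to0$.

By $k$-optimality and Lemma 1, $\beta^l$ is not $k$-sparse for large $l$. Passing to a subsequence, we may assume that all the supports contain one set $P$ of $k+1$ indices.

Apply the Multiplier Rule at $\beta^l$. Denote the multiplier of $\langle c,\cdot\rangle$ by $\mu^l\ge0$ and the others by $\lambda^l_j$, $j\in J$, with $\mu^l+\sum_j|\lambda^l_j|=1$. Pass to the limit along a subsequence, using the closed graph of $\partial^L$, and then apply the Chain Rule at $0$. We obtain

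$$
\mu c+S^{\top}z\ge0,\qquad(\mu c+S^{\top}z)_P=0,\qquad z\in\sum_{j\in J}\partial^L(\lambda_j\varphi_j)(\bar x),
$$

where $\mu\ge0$, $\lambda_j\ge0$ for $j\in J_1$, and $\mu+\sum_j|\lambda_j|=1$.

If $\mu=0$, then $z\in Z^L$, contradicting (6). If $\mu>0$, then $z/\mu\in\mathbb R_+Z^L$, contradicting the choice of $c$. ∎

For terminal data, $Z^M$ and $Z^L$ lie in an $n$-dimensional subspace. This proves the last assertion of the theorem.

## III. PROOF OF THEOREM 2

The function $\rho$ is decreasing, and for $\gamma\ge1$

$$
\rho(\gamma s)\le\gamma^{-1/2}\rho(s),\qquad\rho(s/\gamma)\le\gamma\rho(s).\tag{10}
$$

The next two lemmas use only the following structure of the responses. There are times $t_1\le\dots\le t_N$ and unit vectors $v_i\in\mathbb R^n$ such that

$$
V_i(t)=0\quad(t<t_i),\qquad V_i(t)=\Phi(t_i,t)v_i\quad(t\ge t_i).
$$

Moreover, $\|\Phi(s,t)\|\le M$, and $\Phi(s,t)=\Phi(s',t)\Phi(s,s')$ for $s\le s'\le t$. We write $\alpha\circ y$ for the vector $(\alpha_iy_i)$.

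The first lemma shows that a few linear conditions control the entire trajectory. Its proof distributes these conditions over dyadic scales, as in the discretization method for widths [7].

**Lemma 3.** *For each integer $q\ge1$ there are positive semidefinite quadratic forms $Q_\alpha$ on $\mathbb R^N$, continuous and semialgebraic in $\alpha\in\Delta$, with the following properties. The rank of $Q_\alpha$ is at most $3q$. The form does not depend on $y_i$ when $\alpha_i=0$. For $y\in[-1,1]^N$,*

$$
\|S(\alpha\circ y)\|\le26M^2\rho(q)+M\sqrt{3q\,Q_\alpha(y)}.\tag{11}
$$

*Proof.* Put

$$
e=\min\{q,n\},\qquad g=\lfloor q/e\rfloor,\qquad e_l=\lfloor3^{-l}e\rfloor,\qquad h_l=2^{-l}/g\quad(l\ge0).
$$

Since $g\ge q/(2e)$, we have $1/(g\sqrt e)\le2\rho(q)$.

Split $[0,1)$ into consecutive half-open intervals $E_1,\dots,E_N$ of lengths $\alpha_1,\dots,\alpha_N$. A *cell of level $l$* is an interval $I=[jh_l,(j+1)h_l)$, with integer $j\ge0$, whose right neighbor $I^+=I+h_l$ lies in $[0,1)$. For such a cell put

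$$
\mu_i=|E_i\cap I|,\qquad w_i=\sqrt{\mu_i}\,y_i,\qquad
X_I(t)=\sum_i\sqrt{\mu_i}\,w_iV_i(t).
$$

Define a positive semidefinite matrix $G_I$ by

$$
(G_I)_{ij}=\sqrt{\mu_i\mu_j}\sum_\kappa\frac{|E_\kappa\cap I^+|}{h_l}\langle V_i(t_\kappa),V_j(t_\kappa)\rangle .
$$

Thus $\langle G_Iw,w\rangle$ is a weighted mean of the numbers $|X_I(t_\kappa)|^2$ over those $\kappa$ for which $E_\kappa$ meets $I^+$. The matrix is continuous and semialgebraic in $\alpha$. Also

$$
\operatorname{tr}G_I\le M^2h_l,\qquad |w|^2\le h_l\ \text{ for }y\in[-1,1]^N.
$$

If $E_\kappa$ meets $I^+$, then every $i$ with $\mu_i>0$ satisfies $i\le\kappa$. Consequently

$$
X_I(t)=\Phi(t_\kappa,t)X_I(t_\kappa)\qquad(t\ge t_\kappa).\tag{12}
$$

Taking the least such $\kappa$, we see that $\langle G_Iw,w\rangle=0$ whenever $X_I(t_\kappa)=0$. Hence $\operatorname{rank}G_I\le n$.

Let $\gamma_I$ be the $(e_l+1)$-st largest eigenvalue of $G_I$, or zero if $e_l\ge N$. Let $\widetilde G_I$ be the positive part of $G_I-\gamma_I\mathrm{Id}$, and put $Q_I(y)=\langle\widetilde G_Iw,w\rangle$. This form is continuous and semialgebraic in $\alpha$ and has rank at most $e_l$. For $y\in[-1,1]^N$,

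$$
\langle G_Iw,w\rangle\le Q_I(y)+\gamma_Ih_l,\qquad
\sqrt{\gamma_Ih_l}\le\frac{Mh_l}{\sqrt{e_l+1}}\le\frac{M}{g\sqrt e}\Big(\frac{\sqrt3}{2}\Big)^l.\tag{13}
$$

At level $0$ we have $\gamma_I=0$. Indeed, either $e_0=n$, or $g=1$ and there are no cells of that level.

Set $Q_\alpha=\sum_IQ_I$. Its rank and the number of its nonzero summands are at most

$$
\sum_{l\ge0}2^lg\,e_l\le3ge\le3q .
$$

It does not involve $y_i$ when $\alpha_i=0$.

To prove (11), fix $t$ and let $m=\sum_{t_i\le t}\alpha_i$. Call a cell *admissible* if $I^+\subset[0,m)$. For such a cell, $t_\kappa\le t$ whenever $E_\kappa$ meets $I^+$. So (12) and (13) give

$$
|X_I(t)|\le M\langle G_Iw,w\rangle^{1/2}\le M\sqrt{Q_I(y)}+M\sqrt{\gamma_Ih_l}.
$$

The admissible cells of level $l$ fill $[0,m_l)$, where $m_l=\max\{0,(\lfloor m/h_l\rfloor-1)h_l\}$. We have $m_l\to m$ and $m_l-m_{l-1}\in\{0,h_l,2h_l\}$. Therefore $[0,m)$ is partitioned into admissible cells, with at most two from each level $l\ge1$.

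The sum of $X_I(t)$ over this partition equals $S(\alpha\circ y)(t)$. By (13) and the Cauchy–Schwarz inequality,

$$
|S(\alpha\circ y)(t)|\le M\sqrt{3q\,Q_\alpha(y)}+\frac{2M^2}{g\sqrt e}\sum_{l\ge1}\Big(\frac{\sqrt3}{2}\Big)^l .
$$

The last sum is less than $6.5$, which proves (11). ∎

We now remove needles in rounds. Rounding subject to a few linear equations, and repeating a partial rounding, are devices from discrepancy theory [1], [13]. Here every round must depend continuously on the packet. We use the basic facts on semialgebraic sets and their dimension from [2].

**Lemma 4.** *Let $Y\subset\Delta$ be compact and semialgebraic with $\dim Y\le r$, and let $k\ge24(r+1)$. There is a continuous map $\sigma:Y\to\Delta$ with $k$-sparse values such that*

$$
\|S(\sigma(\alpha)-\alpha)\|\le10^4M^2\rho(k)\qquad(\alpha\in Y).
$$

*Proof.* Suppose all points of $Y$ are $m$-sparse, where $m>k$. We first construct a continuous semialgebraic map $\alpha\mapsto\alpha'\in\Delta$ with $\lfloor3m/4\rfloor$-sparse values and

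$$
\|S(\alpha'-\alpha)\|\le1250M^2\rho(m).\tag{14}
$$

Take $q=\lfloor m/24\rfloor\ge m/48$ in Lemma 3. Let $B_\alpha$ be the symmetric matrix of the form $Q_\alpha(y)+\langle\alpha,y\rangle^2$. Its rank is at most $3q+1$.

Given $R,\eta>0$ and $c\in\mathbb R^N$ with $|c_i-1|\le1/N$, let $y=y(\alpha)$ minimize

$$
\langle c,y\rangle+R\langle B_\alpha y,y\rangle+\eta|y|^2\qquad\text{over }[-1,1]^N.\tag{15}
$$

The minimizer is unique, and hence continuous and semialgebraic in $\alpha$. We shall choose $R$, $c$ and $\eta$, in that order, and put

$$
\alpha'_i=\frac{\alpha_i(1+y_i)}{1+\langle\alpha,y\rangle}.
$$

*The error.* Let $P$ be the support of $\alpha$. Compare $y$ with the vector obtained by setting its coordinates in $P$ to zero. This gives

$$
\sum_{i\in P}c_iy_i+R\langle B_\alpha y,y\rangle\le0 .
$$

Consequently

$$
\sum_{i\in P}y_i\le1,\qquad Q_\alpha(y)+\langle\alpha,y\rangle^2\le2N/R.\tag{16}
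$$

For large $R$, the point $\alpha'$ is thus well defined and lies in $\Delta$. By (11),

$$
\|S(\alpha'-\alpha)\|\le26M^2\rho(q)+o(1)\qquad(R\to\infty),
$$

uniformly in $\alpha$, $c$ and $\eta$. Since $26\rho(q)\le1248\rho(m)$ by (10), we can fix $R$ so that (14) holds.

*The support.* The set

$$
\Gamma=\{2RB_\alpha y:\ \alpha\in Y,\ y\in[-1,1]^N\}
$$

is compact and semialgebraic. It is a projection of a semialgebraic set fibered over $Y$ with fibers of dimension at most $3q+1$. Hence $\dim\Gamma\le F:=r+3q+1$.

For every set $K$ of $F+1$ indices, the coordinate projection $\Gamma_K$ is therefore a compact null set in $\mathbb R^K$. Choose $c$ with $-c_K\notin\Gamma_K$ for all such $K$. Then choose $\eta$ so that

$$
\operatorname{dist}(-c_K,\Gamma_K)>2\eta\sqrt N\qquad\text{for all such }K .
$$

At each coordinate with $|y_i|<1$, optimality in (15) gives

$$
c_i+2R(B_\alpha y)_i+2\eta y_i=0.
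$$

By the choice of $c$ and $\eta$, there are at most $F$ such coordinates.

By (16), $\sum_{i\in P}(1+y_i)\le m+1$, so at most $(m+1)/2$ coordinates in $P$ equal $1$. Coordinates equal to $-1$ leave the support. The support of $\alpha'$ thus has size at most

$$
\frac{m+1}{2}+r+3q+1\le\frac{5m}{8}+r+\frac32\le\frac{3m}{4},
$$

because $m>24(r+1)$. This completes one round.

The image of $Y$ is again compact and semialgebraic, of dimension at most $r$. Start with $m=N$, and replace $m$ by $\lfloor3m/4\rfloor$ after each round, until $m\le k$. Let $\sigma$ be the composition of the resulting maps. Read backwards, the values of $m$ used exceed $k$ and grow by factors of at least $4/3$. By (10) and (14), the total error is at most

$$
1250M^2\rho(k)\sum_{l\ge0}(\sqrt3/2)^l<10^4M^2\rho(k).\qquad∎
$$

**Proof of Theorem 2.** Let $\varepsilon=15000LM^2\rho(k)$. We first treat $\partial^M$.

*Case 1: $k\ge24(r_2+1)$.* If the assertion fails, choose needles satisfying (6). Since $\|z\|_*\le L$ on $Z^M$, Lemma 4 supplies the maps required in Lemma 2. This contradicts $k$-optimality.

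*Case 2: $k<24(r_2+1)$ and $r_2\le5$.* Here $\rho(k)\ge1/k>1/144$. Every $z\in Z$ and every response $V$ satisfy $|\langle z,V\rangle|\le LM\le\varepsilon$.

*Case 3: $k<24(r_2+1)$ and $r_2\ge6$.* Choose $z^j\in\partial^M\varphi_j(\bar x)$ for $j\in J_2$, and put $W=\sum_j\|z^j\|_*\le r_2L$. If $W=0$, then $0\in Z^M$ and we are done.

Otherwise apply Lemma 3 in reversed time, with the transition matrices $\Phi(t,s)^{\top}$ from $s$ to $t\le s$. As indices take the pairs $(s,j)$ with $z^j_s\ne0$, ordered by decreasing $s$. Give $(s,j)$ the time $s$, the unit vector $z^j_s/|z^j_s|$, and the weight $|z^j_s|/W$. Take $q=\lfloor r_2/6\rfloor$.

For $y\in\mathbb R^{J_2}$, assign the value $y_j$ to each index $(s,j)$. The form from Lemma 3 then vanishes on a subspace of $\mathbb R^{J_2}$ of codimension at most $3q\le r_2/2$. Let $y$ be a vertex of the intersection of this subspace with $[-1,1]^{J_2}$. At least $r_2/2$ of its coordinates equal $\pm1$.

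Put

$$
z=\frac{\sum_jy_jz^j}{\sum_j|y_j|}\in Z^M.
$$

By (5) and (11), the corresponding adjoint function satisfies

$$
\max_t|p(t)|\le\frac{2W}{r_2}\,26M^2\rho(q)\le52LM^2\rho(q).
$$

Since $r_2+1\le6(q+1)\le12q$, we have $k<288q$, and so $\rho(q)\le288\rho(k)$. Hence $\max_t|p(t)|\le\varepsilon$, which implies (4).

*The limiting subdifferential.* Let $r_2=0$. Case 2 covers $k<24$. For $k\ge24$, suppose (6) holds with $Z=Z^L$, and put

$$
\varphi=\max_{j\in J_1}\big(\varphi_j-\varphi_j(\bar x)\big).
$$

By the Arzelà–Ascoli theorem, along some sequence $\tau_l\downarrow0$ the functions $h\mapsto\varphi(\bar x+\tau_lh)/\tau_l$ converge locally uniformly to an $L$-Lipschitz function $\psi$. Fréchet subgradients of such a limit are limits of Fréchet subgradients of the approximating functions, taken at convergent points [11, Corollary 8.47]. Together with the subdifferential rule for a maximum [8], this gives

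$$
\partial^L\psi(0)\subset\partial^L\varphi(\bar x)\subset Z^L.
$$

By $k$-optimality and Lemma 1, $\psi(S\beta)\ge0$ for all $k$-sparse $\beta\ge0$. Applying Lemma 4 to one-point sets and rescaling, we obtain

$$
\psi(S\alpha)+\varepsilon\sum_i\alpha_i\ge0=\psi(0)\qquad(\alpha\in\mathbb R^N_+).
$$

The Multiplier Rule and the Chain Rule now give $z\in\partial^L\psi(0)$ with $\langle z,V_i\rangle\ge-\varepsilon$ for all $i$. This contradicts (6). ∎

## IV. PROOF OF THEOREM 3

**Proof of (i).** Regard $Z$ as a subset of $\mathbb R^n$, and put

$$
W=\operatorname{span}Z,\qquad K=\{h\in W:\langle z,h\rangle\le0\text{ for all }z\in Z\}.
$$

The closed convex cone $K$ contains no line. Since $0\notin Z$, the set $\operatorname{co}\bigcup_{j\in J_1}\partial\varphi_j(\xi)$ misses the span of the gradients of the equality constraints. Strict separation in $W$ gives a nonzero $\bar h\in K$.

The linear functionals on $W$ that are positive on $K\setminus\{0\}$ form a nonempty open set. Choose a basis of such functionals, and let $v_1,\dots,v_d$ be the dual basis of $W$. Every nonzero element of $K$ has all its coordinates positive in this basis.

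Consider the system

$$
x(t+1)=x(t)+u(t)v_t,\qquad u(t)\in[0,1],\quad t=1,\dots,d,\qquad x(1)=\xi,
$$

with $\bar u=0$. If a feasible process has smaller cost, the subgradient inequalities give $x(d+1)-\xi\in K\setminus\{0\}$. All $d$ of its controls are then nonzero. Thus the reference process is $(d-1)$-optimal.

The maximum principle would provide $z\in Z$ with $\langle z,v_t\rangle\ge0$ for all $t$. Since $z$ is a nonzero element of $W$, at least one of these inequalities is strict. Then $\langle z,\bar h\rangle>0$, contradicting $\bar h\in K$. ∎

**Proof of (ii).** Put $\nu=\min\{n,k\}$, so that $\rho(k)=\sqrt\nu/k$. Choose unit vectors $v_0,\dots,v_{\nu-1}\in\mathbb R^n$ with pairwise inner products $1/2$. They satisfy

$$
\Big|\sum_ic_iv_i\Big|^2=\frac12\sum_ic_i^2+\frac12\Big(\sum_ic_i\Big)^2.\tag{17}
$$

In particular, there is a linear functional $\ell$ of norm at most $\sqrt2$ with $\ell(v_i)=1$ for all $i$.

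Let $P=4(k+1)$, $a=0$ and $b=\nu P$. Consider

$$
x(t+1)=x(t)+u(t)v_{t\bmod\nu},\qquad u(t)\in[0,1],\qquad x(0)=0,
$$

with $\bar u=0$. Here $M=1$. Let $y$ be the trajectory of the constant control $1/b$. It is the average of the $b$ needle responses, so $\|y\|\le1$ and $\ell(y(b))=1$.

We claim that every trajectory $x$ with at most $k$ nonzero controls satisfies

$$
\|x-\ell(x(b))y\|\ge\frac{\rho(k)}{32}\,\ell(x(b)).\tag{18}
$$

This is clear for $x=0$. Otherwise rescale so that $\ell(x(b))=1$. Let $k_i$ be the number of nonzero controls in the direction $v_i$. For $j=1,\dots,P$ write

$$
x(\nu j)=\sum_ic_i(j)v_i,\qquad y(\nu j)=\frac{j}{\nu P}\sum_iv_i .
$$

The sequence $c_i(\cdot)$ takes at most $k_i+1$ values. Put $\eta_i=1/(8\nu(k_i+1))$. The number of $j$ with $|c_i(j)-j/(\nu P)|<\eta_i$ is at most

$$
(k_i+1)(2\eta_i\nu P+1)\le P/2.
$$

Now use (17), Jensen's inequality and $\sum_i(k_i+1)\le2k$:

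$$
\frac1P\sum_{j=1}^P|x(\nu j)-y(\nu j)|^2\ge\frac14\sum_i\eta_i^2
=\frac1{256\nu^2}\sum_i\frac1{(k_i+1)^2}\ge\frac{\nu}{1024k^2}.
$$

This proves (18).

Define

$$
\varphi_0(x)=\frac13\Big(\|x-\ell(x(b))y\|-\frac{\rho(k)}{32}\,\ell(x(b))\Big).
$$

This function is convex and $1$-Lipschitz, and by (18) the zero process is $k$-optimal. Every $z\in\partial\varphi_0(0)$ satisfies

$$
\langle z,y\rangle\le\varphi_0(y)=-\rho(k)/96.
$$

Since $y$ is an average of responses, some response $V$ has $\langle z,V\rangle\le-\rho(k)/96$. Hence (4) fails for $\varepsilon=\rho(k)/100$, whichever subgradient is chosen. ∎
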